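# Learning Streaming Thresholds with a Single Neuron: Exponential or Polylogarithmic Time, Depending on the Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

In media streaming and many other queueing problems, the optimal policy compares a buffer level with a threshold. This suggests training one logistic neuron per threshold by natural policy gradient (NPG). Existing global guarantees for NPG either use one parameter per state or leave an approximation error. We analyze the neuron itself, and find that its slope decides the outcome. If NPG learns the slope together with the threshold, it can need $(3/2)^L$ steps for a buffer of size $L$, even with exact gradients and from the uniform policy. If the slope is raised on a preset schedule, NPG becomes $\varepsilon$-optimal at every state in a number of steps that is polynomial in the horizon and $1/\varepsilon$, and polylogarithmic in the number of states. With a simulator, the sample complexity is also polylogarithmic in $L$. The upper bounds hold for convex-cost buffers driven by an arbitrary finite Markov channel, where threshold policies are not closed under policy improvement. We prove corresponding bounds for the stall-count model of Bura et al.

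## 1 Introduction

An access point that carries several video sessions must repeatedly choose which of them receive priority. Bura et al. [1] relax this choice to a constrained Markov decision process (CMDP), and use a price to separate it into single-client problems. They propose to learn a rule that serves a client with probability $\sigma(f(y)-x)$. Here $x$ is the buffer level, $y$ is the stall count, and $\sigma$ is the logistic function. Their aim is to make learning fast by searching only over the few numbers $f(y)$.

Their convergence theorem, however, concerns a larger class. It updates the logit of every state separately, and this update does not preserve the form $f(y)-x$. The guarantee is therefore for a table with one entry per state.

The difference matters. A neuron cannot represent the advantage function, so one update can improve some states and damage others. A steep neuron also sees only the states next to its threshold. Does NPG on the neuron find an optimal policy, and does the threshold structure provably reduce the cost of learning?

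### 1.1 Main Results

Write the policy as $\sigma(b(f_y-x))$, where $b$ is the slope. Fix the discount factor and the accuracy, and let the buffer size $L$ grow.

| Treatment of the slope | Outcome |
|---|---|
| Fixed at a constant, such as $b=1$ | An error floor (Section 4) |
| Learned by NPG | More than $(3/2)^L$ steps can be needed (Theorem 5) |
| Fixed at a logarithmic value | $\tilde O(L)$ steps (Theorem 2) |
| Raised on a schedule | $O(\log^2 L)$ steps (Theorem 3) |

Theorem 3 is the main positive result. It bounds the error of the last iterate at every state. The number of channel states and the smallest visitation probability also enter only through logarithms. It yields a model-free method that stores three numbers per threshold and uses polylogarithmically many samples in $L$ (Corollary 1). It also solves the relaxed multi-client CMDP (Corollary 2).

Theorem 5 is the main negative result. On its instance, policy iteration finishes in one step, and tabular NPG converges at a rate independent of $L$. Imposing the correct structure can thus slow NPG down exponentially. The method does converge eventually, both on this instance and in the stall-count model (Theorem 4).

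### 1.2 Related Work

Tabular NPG has dimension-free rates for MDPs [2] and CMDPs [3], and the analysis in [1] follows [3]. For log-linear policies, the bounds in [2, 4] contain the error of approximating advantages by the features. This error is not zero in our models. Mei et al. [5] replace it by ordering conditions in one-state problems.

Bhandari and Russo [6] exclude suboptimal stationary points for classes that are closed under policy improvement. Finite-horizon inventory and storage problems are treated without closure in [6, 7, 8]. Our problems have an infinite horizon, and our channel model violates closure.

The closest algorithms are those of Roy et al. [9], Nakhleh and Hou [10], and Jali et al. [11], which all train thresholds by gradient steps. The analysis in [9] is asymptotic. In [11], a soft-threshold method is shown to reach a stationary point, which is approximately optimal for two servers by the closure argument of [6]. To our knowledge, no global bound polylogarithmic in the buffer size was known for a threshold-parametrized gradient method.

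Without structure, the sample complexity is at least linear in the number of states [12]. Anselmi et al. [13] remove this dependence from the regret of a model-based method for a birth–death queue. Li et al. [14] prove an exponential lower bound for tabular softmax policy gradient, which natural gradients avoid.

Recursions for marginal values are standard in queueing control [15]. In Section 3 we rewrite one as an average with frozen coefficients. This idea is borrowed from Harten's work on difference schemes [16].

## 2 Problem Formulation

**State:** A state is a pair $s=(x,y)$ in a finite set $\mathcal S$. We call $y\in Y$ the *context*. In context $y$, the level $x$ ranges over an integer interval $X_y$.

**Actions and Policy:** Action $1$ gives high-priority service, and action $0$ gives low-priority service. We identify a policy $\pi$ with its probability $p(s)$ of action $1$. It is *monotone* if $p$ is nonincreasing in $x$ in every context.

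**Notation:** We minimize cost discounted by $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The *gain* from service is $G^\pi(s)=Q^\pi(s,0)-Q^\pi(s,1)$. The performance difference identity [17] reads
$$V^\pi-V^{\pi'}=(I-\gamma P^{\pi'})^{-1}\big[(p'-p)G^\pi\big].\tag{1}$$
We omit $\pi$ and $y$ when they are clear.

**Markov-Channel Model:** Here $X_y=\{0,\dots,L\}$. Under action $a$, one packet arrives with probability $\mu_a(y)$, where $\Delta_y=\mu_1(y)-\mu_0(y)\ge0$. Independently, a pair $(\xi,y')$ is drawn from a law that depends only on $y$. The net playout $\xi$ is any integer random variable with finite mean. We write $P_Y$ for the transition matrix of $y$.

Let $z$ be $x-\xi$ plus the arrival. The next state is $(\min\{z^+,L\},y')$, and the cost is $\lambda_ya+h(z,y')$. We assume that $h$ is convex in $z$ and that
$$h(z,y)-h(z+1,y)\ \begin{cases}=c_u,&z<0,\\ \in[-c_o/H,\ c_u/H],&0\le z<L,\\ =-c_o,&z\ge L.\end{cases}$$
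Thus $c_u\ge0$ is a rebuffering penalty, and $c_o\ge0$ is an overflow penalty. We scale costs so that $c_u,c_o,|\lambda_y|\le1/2$. Only marginal costs are bounded, so the optimal threshold can lie anywhere in the buffer. The model also describes admission control and make-to-stock production in a Markov environment.

**Stall-Count Model:** The dynamics are those of [1]. With probability $\alpha<1$ the session resets to $(0,0)$. Otherwise $x$ rises by one with probability $\mu_a(1-\beta)$ and falls by one with probability $(1-\mu_a)\beta$, truncated to $\{0,\dots,L\}$. The stall count $y$, capped at $M$, increases when $x$ falls from $1$ to $0$. We assume $0\le\mu_0<\mu_1<1$ and $0<\beta<1$.

A reset has a constant cost. Any other transition from count $y$ costs at least $h(y)$, with equality if the buffer is nonempty before and after it. The function $h$ is nondecreasing. This follows the cost model of [1], with the explicit requirement that stalling is no cheaper than playing. Action $1$ also pays a price $\lambda\ge0$. Total one-step costs lie in $[0,1]$.

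For each count, the levels $1,\dots,L$ form one context and the empty buffer forms another, so $|Y|=2(M+1)$. We separate the empty buffer because it can pay to remain stalled when stall duration is not charged.

**Relaxed CMDP:** Take $N$ independent clients, each following one of these models with zero price. We minimize their average cost, subject to a bound $k>0$ on their average expected discounted use of action $1$.

## 3 Structure of the Gain

We first show that the gains next to the thresholds control the error at every state.

In the channel model, put $m=\mu_0+\Delta_yp$ and $D(x)=V^\pi(x)-V^\pi(x+1)$. Let $E(x,y)$ be the expected saving caused by an arrival in state $(x,y)$. Then $G=\Delta_yE-\lambda_y$. With $z=x-\xi$, the Bellman equation gives
$$E(x,y)=\mathbb E\big[h(z,y')-h(z+1,y')+\gamma D(z,y')\mathbf 1\{0\le z<L\}\big],\tag{2}$$
$$D(x)=(1-m(x))E(x)+m(x+1)E(x+1)+\lambda_y\,(p(x)-p(x+1)).\tag{3}$$
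For any $q:\mathcal S\to[0,1]$, replace (3) by
$$D(x)=(1-q(x))E(x)+q(x)E(x+1).\tag{4}$$
Equations (2) and (4) define a $\gamma$-contraction. We denote its fixed point by $(E^q,D^q)$, and call $G^q=\Delta_yE^q-\lambda_y$ a *reference gain*.

Let $\nu\ge0$. In the channel model, a state is *$\nu$-high* if $G^q\le\nu$ there for all $q$. It is *$\nu$-low* if $G^q\ge-\nu$ there for all $q$. In the stall-count model, a state is $\nu$-high if $G^\pi\le\nu$ there for all monotone $\pi$, and no state is called $\nu$-low.

Thresholds range over $R_y=[\min X_y-\frac12,\max X_y+\frac12]$. A *hard threshold policy* at $(\tau_y)$ has $p=1$ for $x<\tau_y-\frac14$ and $p=0$ for $x>\tau_y+\frac14$. It may randomize at the remaining level, if there is one. Put
$$\mathcal N(\tau_y)=\{x\in X_y:|x-\tau_y|<\tfrac34\}.$$
Then $p(x)>0$ implies $x\le\min\mathcal N(\tau_y)$, and $p(x)<1$ implies $x\ge\max\mathcal N(\tau_y)$.

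**Theorem 1.** *Let $\pi$ be a hard threshold policy, and let $r_y\ge0$. Suppose that in each context some convex combination $v_y$ of the gains on $\mathcal N(\tau_y)$ satisfies both of the following.*

1. *Either $v_y\ge-r_y$, or $p\equiv0$ in the context, or all of $\mathcal N(\tau_y)$ is $\nu$-low.*
2. *Either $v_y\le r_y$, or $p\equiv1$ in the context, or all of $\mathcal N(\tau_y)$ is $\nu$-high.*

*Then*
$$V^\pi(s)-V^*(s)\le\sum_y\Gamma(s,y)(r_y+\nu),$$
*where $\Gamma\ge0$ does not depend on $\pi$. Its row sums are $\kappa=2H^2$ in the channel model and $\kappa=2(M+1)H^3$ in the stall-count model.*

The proof uses two lemmas, which are proved in Appendix A.1.

**Lemma 1.** *The following hold in the channel model.*

*(a) Every $G^q$ is nonincreasing in $x$.*

*(b) For all $q,q'$ and integers $n\ge0$, if $x'\ge x+n$, then $G^q(x,y)\ge G^{q'}(x',y)-\gamma^n$.*

*(c) If $\pi$ is monotone, then $|G^\pi|\le H$. If also $p(x)-p(x+1)\le b/4$ everywhere, then $\|G^\pi-G^q\|_\infty\le bH^2/4$ for some $q$.*

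**Lemma 2.** *The following hold in each context $\{1,\dots,L\}$ of the stall-count model.*

*(a) If $\pi$ is monotone, then $G\ge-H\lambda$, and $G(x)\le\gamma G(i)^+-\lambda/H$ for $x>i$.*

*(b) If $\lambda>0$, then under every policy, $G(i)\le0$ implies $G(x)<0$ for $x>i$.*

*(c) If $\lambda>0$ and $\pi$ takes one action throughout the context, then $G$ is negative throughout it or strictly decreasing on it.*

*Proof of Theorem 1.* Consider the channel model, and write $v_y=\omega_y\cdot G$ with weights $\omega_y$ on $\mathcal N(\tau_y)$. If $p(x)>p(x+1)$, then $\mathcal N(\tau_y)\subseteq\{x,x+1\}$. Also,
$$(1-m(x))+m(x+1)+\Delta_y(p(x)-p(x+1))=1.\tag{5}$$
Replacing $\lambda_y$ by $\Delta_y\,\omega_y\cdot E$ in (3) therefore gives (4) for some $q$. Put $\delta_y=\max_x|E-E^q|(x,y)$ and $v^q_y=\omega_y\cdot G^q$. The two hypotheses give
$$v_y^q\ge-(\Delta_y\delta_y+r_y+\nu)\ \text{ unless }p\equiv0,\qquad v_y^q\le\Delta_y\delta_y+r_y+\nu\ \text{ unless }p\equiv1.\tag{6}$$
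Subtracting the two recursions,
$$(D-D^q)(x)=(1-m(x))(E-E^q)(x)+m(x+1)(E-E^q)(x+1)-(p(x)-p(x+1))v^q_y .$$
By (5) and (6), this is at most $\delta_y+r_y+\nu$ in absolute value. Equation (2) now gives $\delta\le\gamma P_Y(\delta+r+\nu)$. Hence
$$\delta+r+\nu\le e:=(I-\gamma P_Y)^{-1}(r+\nu).$$
If $p(x)>0$, then $G^q(x)\ge v^q_y$ by Lemma 1(a), so $G(x)\ge-2e_y$. Likewise $G(x)\le2e_y$ if $p(x)<1$. The context evolves by $P_Y$ under every policy. Thus (1) yields $V^\pi-V^*\le2(I-\gamma P_Y)^{-2}(r+\nu)$.

Now consider the stall-count model. If $p(x)<1$, some $n\in\mathcal N(\tau_y)$ has $G(n)\le r_y+\nu$, and $n\le x$. By Lemma 2(a), $G(x)\le r_y+\nu$.

If $p(x)>0$, some $n\ge x$ has $G(n)\ge-r_y$. We claim that $G(x)\ge-H^2r_y$. This is clear if $n=x$ or $G(x)>0$. Otherwise Lemma 2(a) gives $-r_y\le-\lambda/H$, and so $G(x)\ge-H\lambda\ge-H^2r_y$. By (1), we may take $\Gamma\equiv H^3$. ∎

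**Remark.** Closure under policy improvement fails in the channel model. Take $L=2$, $\gamma=\frac12$, $h=0$, $\xi=0$ and $\mu_a=a$. Let context $1$ have price $\frac3{16}$ and lead to an absorbing context $2$ with price $\frac12$. If context $2$ serves exactly the levels $x\le1$, the gains in context $1$ are $(-\frac1{16},\frac1{16},-\frac3{16})$. The greedy policy is not monotone.

## 4 RL for Learning the Optimal Threshold

We use the policies $p(x,y)=\sigma(b(f_y-x))$.

A constant slope is insufficient. Suppose the optimal gain satisfies $G^*(x)>0>G^*(x+1)$. At one of these levels, the neuron takes the wrong action with probability at least $\sigma(-b/2)$. Its error there is at least $\sigma(-b/2)\min\{G^*(x),|G^*(x+1)|\}$. Accuracy $\varepsilon$ therefore requires a slope of order $\log(1/\varepsilon)$.

### 4.1 Convergence of NPG for a Steep Neuron

Let $d$ be the discounted state distribution from the initial law $\rho$. The Fisher matrix of the parameters $f_y$ is diagonal, with entries $b^2\sum_xd\,p(1-p)$. The gradient of the cost has entries $-Hb\sum_xd\,p(1-p)G$. Absorbing $H$ into the step size, projected NPG is
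$$f_y\leftarrow\operatorname{Proj}_{I_y}\Big(f_y+\frac{\eta\,u_y}{b}\Big),\qquad u_y\approx\frac{\sum_xw(x,y)G(x,y)}{\sum_xw(x,y)},\qquad w=d(x\mid y)\,p(1-p).\tag{7}$$
Here $I_y\subseteq R_y$ is an interval, which we call the *window*. Throughout this section $\eta=1/(2H)$.

We use only that each $d(\cdot\mid y)$ is a probability vector with entries at least $d_0>0$. For uniform $\rho$ we may take $d_0=1/(H|\mathcal S|)$.

A window is *$\nu$-safe* if two conditions hold. Its upper end is that of $R_y$, or all levels within distance $1$ of that end are $\nu$-high. Its lower end is that of $R_y$, or all levels within distance $1$ of that end are $\nu$-low.

**Theorem 2.** *In either model, let the windows be $\nu$-safe, with lengths between $1$ and $W$. Run $T$ steps of (7) from any thresholds in the windows. Use slope $b=8\ln(3HT/d_0)$, and let each $u_y$ have error at most $1/T$. Then*
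$$\|V^{\pi_T}-V^*\|_\infty\le\kappa\Big(8\sqrt{bH^3W/T}+\nu\Big).$$

The proof is in Appendix A.2. A steep neuron randomizes appreciably at only one level, and moves in the right direction there. All values therefore decrease, up to a small error, and each gain has bounded total variation in time. A potential function converts this into a bound on the gains next to each threshold. The bound holds separately in every context, so no factor $|Y|$ appears.

The choice $I_y=R_y$ is $0$-safe and gives $\tilde O(L)$ steps. This order cannot be improved at a steep slope from an arbitrary start, since one step moves a threshold by at most $1/b$.

### 4.2 Algorithm Design

A shallow neuron moves quickly, and by Lemma 1 its gain is almost monotone. We use it to locate a short safe window. Put $\nu=\varepsilon/(2\kappa)$. For the channel model, also put
$$\varepsilon_0=\frac\nu7,\qquad n=\Big\lceil H\ln\frac1{\varepsilon_0}\Big\rceil,\qquad R=\ln\frac{14H}{d_0\varepsilon_0},\qquad b_c=\frac{\varepsilon_0}{H^2}.$$

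> **Algorithm 1: Threshold NPG with a slope schedule**
>
> 1. *Channel model.* Start from any thresholds, with $I_y=R_y$. For $j=\lceil\log_2(L+1)\rceil,\dots,1,0$, take $\lceil(R+1)H/\varepsilon_0\rceil$ steps of (7) with slope $2^{-j}b_c$. Then set $W=4n+2(R+1)/b_c+4$ and $I_y=R_y\cap[f_y-W/2,f_y+W/2]$.
>
>    *Stall-count model.* Set $W=1+\lceil H\ln(H/\nu)\rceil$ and $I_y=R_y\cap(-\infty,W+\frac12]$. Start from any $f_y\in I_y$.
> 2. Choose the least integer $T$ with $T\ge256\kappa^2H^3Wb/\varepsilon^2$, where $b=8\ln(3HT/d_0)$.
> 3. Take $T$ steps of (7) with this slope, and return the last policy.

**Theorem 3.** *Let $0<\varepsilon\le1$, let $\rho$ be uniform, and put $\Lambda=\ln(2H|\mathcal S|/\varepsilon)$. Suppose each $u_y$ has error at most $1/T$. Algorithm 1 returns a policy with $\|V^\pi-V^*\|_\infty\le\varepsilon$. Its total number of steps is*
$$O\big(H^{11}\varepsilon^{-3}\Lambda^2\big)\ \text{ in the channel model},\qquad O\big((M+1)^2H^{10}\varepsilon^{-2}\Lambda^2\big)\ \text{ in the stall-count model}.$$

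*Proof.* We have $W=O(H^4\Lambda/\varepsilon)$ in the channel model and $W=O(H\Lambda)$ in the stall-count model. The final slope is $O(\Lambda)$, and Step 1 takes $O(H^3\Lambda^2/\varepsilon)$ steps. This gives the counts. By Theorem 2, it remains to show that the windows are $\nu$-safe.

In the stall-count model, Lemma 2(a) gives $G(x)\le\gamma^{x-1}H\le\nu$ for $x\ge W$, as required.

In the channel model, fix a context, and let $G^0$ be the reference gain for $q\equiv0$. Let $x^-$ be the largest level with $G^0>6\varepsilon_0$, or $-1$ if there is none. We claim that the stage with slope $b$ ends with
$$f\ge x^--n-(R+1)/b.\tag{8}$$

By Lemma 1(b,c), every policy in Step 1 has $G(x)\ge4\varepsilon_0$ for $x\le x^--n$. This holds wherever the other thresholds are. Recall that $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$. Some level is within $\frac12$ of $f$, and $b\le1$. The levels farther than $R/b$ from $f$ therefore carry a fraction at most $4e^{1/2-R}/d_0\le\varepsilon_0/(2H)$ of the weight.

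Suppose that $f\le x^--n-R/b$. The weighted mean gain is then at least $3\varepsilon_0$. Since $1/T\le\varepsilon_0$, we get $u\ge2\varepsilon_0$. So $f$ rises by at least $\varepsilon_0/(Hb)$, or reaches the top of $R_y$. In all other cases $f$ falls by at most $1/b$. Hence (8), once true, remains true during the stage.

At the start of a stage, (8) fails by at most $(R+1)/b$. For the first stage this follows from $1/b\ge L+1$. For later stages it follows from (8) at slope $b/2$. The stage is long enough to cover this distance, which proves the claim.

After the last stage, every level within distance $1$ of $f+W/2$ is at least $x^-+1+n$. At such a level, Lemma 1(b) gives
$$G^q\le G^0(x^-+1)+\gamma^n\le7\varepsilon_0=\nu$$
for all $q$. The lower end is symmetric, using the smallest level with $G^0<-6\varepsilon_0$, or $L+1$ if there is none. ∎

The following consequences are proved in Appendix A.3.

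**Corollary 1.** *Suppose a simulator can start from any state and, in the channel model, can replay a sampled sequence $(\xi_t,y_t)$. With probability $1-\delta$, a policy that is $\varepsilon$-optimal at every state can be learned from*
$$|Y|\cdot\operatorname{poly}\big(H,1/\varepsilon,\log|\mathcal S|,\log(1/\delta)\big)$$
*transitions, storing $O(|Y|)$ numbers. In the stall-count model, the polynomial also involves $M$.*

**Corollary 2.** *Suppose the expected use of action $1$ can be evaluated. Then $O(\log(2H/\varepsilon))$ runs of Algorithm 1 per client give a feasible solution of the relaxed CMDP, with cost per client within $\varepsilon$ of the optimum. The solution is a mixture of two decentralized policies.*

## 5 Learning the Slope

The usual way to train a neuron is to learn its weight along with its bias. Write the logit as $\ell(x,y)=\theta_y-b_yx$, and apply NPG to all the parameters. By the least-squares form of the natural gradient [18], the update is
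$$\ell_{t+1}=\ell_t+\eta_t\hat G_t.\tag{9}$$
In each context, $\hat G_t$ is the affine least-squares fit to $G^{\pi_t}$ with weights $w=d\,p(1-p)$.

**Theorem 4.** *Consider the stall-count model with $\lambda>0$, and let $\rho$ have full support. For every sufficiently small constant step size and every initialization, (9) satisfies $V^{\pi_t}\to V^*$.*

There is thus no error floor, although the gains are not affine. Eventual convergence, however, does not imply a useful rate.

**Theorem 5.** *Consider the channel model with one context and*
$$\gamma=\tfrac12,\qquad\xi=0,\qquad\mu_a=a,\qquad\lambda=\tfrac1{400},\qquad h(z)=\tfrac{199}{400}(z-L)^+.$$
*For all large $L$ there is an initial law $\rho\ge L^{-7}$ with the following property. Start (9) from $\ell_0=0$, with any step sizes $\eta_t\in(0,1]$. Then*
$$V^{\pi_t}(0)-V^*(0)\ge\tfrac1{800}\qquad\text{for all }t\le(3/2)^L.$$
*In particular, the error under $\rho$ is at least $L^{-7}/800$ for all such $t$.*

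On this instance every gain of every policy is negative, so every state always recommends less service. The overflow penalty first creates a steep threshold near $L$, which must then travel down. Serving just below the threshold is half as harmful as serving just above it, because it replaces a later service. The affine fit reads this difference as a reason to become steeper. The slope nearly doubles at each level, and so does the time needed to cross the next one.

Both theorems are proved in Appendix A.4.

## 6 Conclusion

Threshold structure can reduce the sample complexity of policy gradient to a polylogarithmic function of the buffer size. This needs neither an accurate linear model of the advantages nor closure under policy improvement. The benefit does depend on how the neuron is trained. Scheduling its slope achieves it, while learning the slope can take exponential time.

**Limitations:** We treat two service classes and the relaxed resource constraint. Stall counts and Markov channels are handled separately. The price is found by bisection, and we do not analyze simultaneous primal-dual updates. The sample bound requires a simulator, and its exponents are not optimized. The lower bound concerns bounded step sizes and a particular initial law in the channel model.

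## A Appendix

### A.1 Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Let $F(z,y')$ denote the expression inside the expectation in (2). It equals $c_u$ for $z<0$ and $-c_o$ for $z\ge L$.

(a) Suppose $E$ is nonincreasing in $x$, with values in $[-c_o,c_u]$. By (4), $E(x+1)\le D(x)\le E(x)$, so $D$ has the same two properties. The assumptions on $h$ give them to $F$ on all of $\mathbb Z$, and (2) returns them to $E$. The fixed point of the contraction therefore has them.

(b) We prove the inequality for $E$ by induction on $n$, which suffices since $\Delta_y\le1$. The case $n=0$ follows from $c_u+c_o\le1$. Let $z'\ge z+n+1$. If $z<0$ or $z'\ge L$, then $F^q(z)\ge F^{q'}(z')$. Otherwise,
$$D^q(z)\ge E^q(z+1)\ge E^{q'}(z')-\gamma^n\ge D^{q'}(z')-\gamma^n.$$
Convexity of $h$ then gives $F^q(z)\ge F^{q'}(z')-\gamma^{n+1}$. Taking expectations completes the induction.

(c) For monotone $\pi$, (3) and (5) give $|D|\le\|E\|_\infty+\frac12$. By (2), $\|E\|_\infty\le\frac12+\gamma\|E\|_\infty$. Hence $|G|\le H/2+\frac12\le H$.

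Now take $q(x)=m(x+1)$. The right side of (3) equals that of (4) minus $(p(x)-p(x+1))G(x)$. Thus $\|E-E^q\|_\infty\le\gamma(\|E-E^q\|_\infty+bH/4)$, which gives the claim. ∎

*Proof of Lemma 2.* Remove the resets, multiply the transition costs by $1-\alpha$, and use the discount $\tilde\gamma=\gamma(1-\alpha)$. This shifts each policy's value by a constant and leaves its gains unchanged.

Fix the count $y$. Let $V(0)$ be the value of the state entered by a stall, plus $1/\tilde\gamma$ times the excess cost of that transition over playback. Put $V(L+1)=V(L)$, $D(x)=V(x)-V(x+1)$, $\Delta=\mu_1-\mu_0$ and $m=\mu_0+\Delta p$. With $U(x)=(1-\beta)V(x)+\beta V(x-1)$, the Bellman equation is
$$V(x)=(1-\alpha)h(y)+\lambda p(x)+\tilde\gamma\big[m(x)U(x+1)+(1-m(x))U(x)\big].$$
It follows that
$$G(x)+\lambda=\tilde\gamma\Delta\big[(1-\beta)D(x)+\beta D(x-1)\big].\tag{10}$$
For $1\le x<L$, differencing the Bellman equation gives $\Delta D(x)=\lambda+C(x)$, where
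$$C(x)=(1-m(x))G(x)+m(x+1)G(x+1).$$
Set $C(L)=0$. Since $D(L)=0$ and $\lambda\ge0$,
$$G(x)\le-(1-\tilde\gamma)\lambda+\tilde\gamma\big[(1-\beta)C(x)+\beta C(x-1)\big],\qquad2\le x\le L.\tag{11}$$
Let $\chi(x)=\mathbb E_x\tilde\gamma^{T_0}$, where $T_0$ is the time to reach level $0$. The buffer falls one level at a time, so $\chi$ is strictly decreasing on $\{0,\dots,L\}$.

(a) For monotone $\pi$, the coefficients in $C(x)$ sum to at most one. Hence $G_{\max}=\max_{x>i}G(x)$ satisfies
$$G_{\max}\le-(1-\tilde\gamma)\lambda+\tilde\gamma\max\{G_{\max},G(i)^+\}.$$
This excludes $G_{\max}>G(i)^+$, and gives the upper bound.

For the lower bound, split the cost into the price and the rest. The price contributes at least $-H\lambda$ to the gain. The value of the rest is $\bar h+\chi(x)(V(0)-\bar h)$, where $\bar h=(1-\alpha)h(y)/(1-\tilde\gamma)$ and $V(0)$ is computed without the price. No later transition is cheaper than playback at count $y$, so $V(0)\ge\bar h$. This value is nonincreasing in $x$, and by (10) it contributes a nonnegative gain.

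(b) It suffices to exclude $G(i)\le0\le G(i+1)$. In that case, let $i+1,\dots,j$ be the longest run of nonnegative gains starting at $i+1$, and let $S\ge0$ be their sum. Sum (11) over the run. In the resulting bracket, every gain has a coefficient in $[0,1]$, and the gains outside the run are nonpositive. Thus $S\le-(1-\tilde\gamma)\lambda+\tilde\gamma S$, a contradiction.

(c) Here $V=c_1+c_2\chi$ for constants $c_1,c_2$. If $c_2\le0$, then (10) gives $G\le-\lambda$. If $c_2>0$, then $e=G+\lambda$ is positive, and $\Delta D(x)=(1-m)e(x)+m\,e(x+1)$ for $1\le x<L$. By (10), each $e(x)$ with $x\ge2$ is at most $\tilde\gamma$ times the largest value of $e$ within distance one. The maximum of $e$ on $\{i,\dots,L\}$ is therefore attained only at $i$. ∎

### A.2 Proof of Theorem 2

Put $\zeta=1/T$. Then $b>8$ and $e^{-b/4}=(d_0\zeta/(3H))^2$. All iterates are monotone, so $|G_t|\le H$, and each threshold moves by at most $1/b$ per step. We suppress the context.

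**Step 1: The weights are local.** Let $\tau\in I_y$ satisfy $|\tau-f_t|\le1/b$, and let $x_0$ be a level nearest to $\tau$. Every $x\notin\mathcal N(\tau)$ has $|x-\tau|\ge|x_0-\tau|+\frac12$. These levels carry a fraction at most $4e^{2-b/2}/d_0\le\zeta/(2H)$ of the weight. Consequently,
$$\operatorname{dist}\big(u_t,\operatorname{conv}\{G_t(x):x\in\mathcal N(\tau)\}\big)\le2\zeta.\tag{12}$$

**Step 2: The values almost decrease.** Suppose $|x-f_t|\le\frac14$. Then $|u_t-G_t(x)|\le2\zeta$ by (12), and $p_{t+1}(x)-p_t(x)=cu_t$ for some $c\in[0,\eta/4]$. Hence
$$(p_{t+1}-p_t)G_t\ge c(G_t^2-2\zeta|G_t|)\ge-\eta\zeta^2/4$$
at $x$. At all other levels, $|p_{t+1}-p_t|\le e^{1-b/4}$. In both cases $(p_{t+1}-p_t)G_t\ge-\zeta^2/(2H)$. By (1),
$$V_{t+1}\le V_t+\zeta^2/2.\tag{13}$$
Also $V_0-V_T\le V_0-V^*\le H^2$, again by (1). The total variation of $t\mapsto V_t(s)$ is thus at most $H^2+T\zeta^2\le2H^2$.

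Let $P_a$ be the transition matrix of action $a$. Since $G_{t+1}-G_t=\gamma(P_0-P_1)(V_{t+1}-V_t)$,
$$\sum_{t<T}|G_{t+1}(s)-G_t(s)|\le4H^2\qquad\text{for every }s.\tag{14}$$

**Step 3: A potential function.** For $\tau\in I_y$, form the interval $\operatorname{conv}\{G_t(x):x\in\mathcal N(\tau)\}$. Extend it to $-\infty$ if $\tau$ is within $1/b$ of the upper end of the window. Extend it to $+\infty$ if $\tau$ is within $1/b$ of the lower end. At most one extension applies.

Let $\phi_t(\tau)$ be the point of this interval nearest to zero. Every point $v$ of the interval has $\phi_t(\tau)v\ge\phi_t(\tau)^2$. For $\tau$ between $f_t$ and $f_{t+1}$, (12) therefore gives
$$\phi_t(\tau)u_t\ge\phi_t(\tau)^2-2\zeta|\phi_t(\tau)|\ge\tfrac12\phi_t(\tau)^2-2\zeta^2.\tag{15}$$
Let $r_t$ be the minimum of $|\phi_t|$ on this segment, attained at $\tau_t$. Define $\Phi_t(f)=\int_{\min I_y}^f\phi_t(\tau)\,d\tau$. We claim that
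$$\Phi_t(f_{t+1})-\Phi_t(f_t)\ge\frac\eta b\Big(\frac{r_t^2}2-4\zeta^2\Big).\tag{16}$$
If the projection is inactive, this follows by integrating (15). If it is active, the whole segment lies within $1/b$ of the end that is reached. The extension then forces $\phi_tu_t\le0$, so $r_t\le2\zeta$. The left side of (16) is still at least $-2\eta\zeta^2/b$, and the claim follows.

We have $|\Phi_t|\le WH$ and
$$|\phi_{t+1}(\tau)-\phi_t(\tau)|\le\sum_{x\in\mathcal N(\tau)}|G_{t+1}(x)-G_t(x)|.$$
The set $\mathcal N(\tau)$ has at most two elements. By telescoping and (14), the left sides of (16) sum to at most $2WH+8WH^2$. Hence, in every context,
$$\sum_{t<T}r_t^2\le40bH^3W+8T\zeta^2\le41bH^3W.\tag{17}$$

**Step 4: Rounding.** In each context, round $p_t$ to $0$ or $1$ at every level farther than $\frac14$ from $\tau_t$. This gives a hard threshold policy, and changes each probability by at most $e^{1-b/4}$. By (1), values and gains change by at most $\zeta$.

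The rounded policy satisfies the hypotheses of Theorem 1 with $r_t+\zeta$. This is immediate when no extension applies at $\tau_t$. If the interval was extended to $-\infty$, the largest gain on $\mathcal N(\tau_t)$ gives the first hypothesis. The second holds because the window is safe: either $p\equiv1$ after rounding, or $\mathcal N(\tau_t)$ is $\nu$-high. The other end is symmetric.

Apply Theorem 1 and average over $t<T$, using that $\Gamma$ does not depend on $t$. By (13), (17) and Cauchy–Schwarz,
$$V_T-V^*\le\kappa\Big(\sqrt{41bH^3W/T}+\zeta+\nu\Big)+\tfrac32\zeta\le\kappa\Big(8\sqrt{bH^3W/T}+\nu\Big).\qquad∎$$

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* Use uniform weights $d(\cdot\mid y)$ in (7), which the analysis allows. To estimate $u_y$, draw $x$ with probability proportional to $p(1-p)$. Then subtract the discounted costs of two rollouts from $(x,y)$ that begin with actions $0$ and $1$.

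In the channel model, let the rollouts share the sequence $(\xi_t,y_t)$. Their levels differ by at most $t+1$ after step $t$, so their costs at that step differ by at most $(t+2)/2$. This cost bound also holds in the stall-count model. The discounted difference is therefore at most $H^2$ in absolute value.

Truncation after $O(H\log(HT))$ steps causes a bias of at most $1/(2T)$. By Hoeffding's inequality and a union bound, $O(H^4T^2\log(|Y|T/\delta))$ pairs per estimate make all errors at most $1/T$, with probability $1-\delta$. Theorem 3 now applies. ∎

*Proof of Corollary 2.* Let $C$ and $U\le H$ denote the average cost and the average use of action $1$. For a common price $\lambda\in[0,H]$, dividing all costs by $2H$ meets our normalizations. Running Algorithm 1 for each client thus minimizes $C+\lambda U$ to within $\varepsilon/2$. At price $H$, never serving is optimal, since its gains at price zero are at most $H$.

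If the output at price zero is feasible, return it. Otherwise bisect, maintaining prices $\lambda^-<\lambda^+$ whose policies have $U^->k\ge U^+$, until $\lambda^+-\lambda^-\le\varepsilon/(2H)$. Both policies satisfy
$$C^\pm+\lambda^\pm(U^\pm-k)\le\mathrm{OPT}+\varepsilon/2.$$
Choose between them at time zero, with probabilities that make $U=k$. Averaging the two inequalities gives $C\le\mathrm{OPT}+\varepsilon/2+(\lambda^+-\lambda^-)H\le\mathrm{OPT}+\varepsilon$. ∎

### A.4 Proofs of Theorem 4 and Theorem 5

**Lemma 3.** *Let $\hat g$ be the affine least-squares fit to $g$, with positive weights $w$, on at most $L+1$ consecutive integers.*

*(a) The fit has the same weighted mean as $g$. Its slope is the average of the quotients $(g(j)-g(i))/(j-i)$, with weights proportional to $w_iw_j(j-i)^2$.*

*(b) Let $I$ be one point or two adjacent points. If the total weight outside $I$ is at most $\delta\min_Iw$, then $|\hat g-g|\le(L+1)(\max g-\min g)\sqrt\delta$ on $I$.*

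*Proof.* Part (a) is the solution of the normal equations. For (b), take the constant or the line that interpolates $g$ on $I$. Its error is at most $(L+1)(\max g-\min g)$ everywhere. The weighted squared error of $\hat g$ is no larger than that of this interpolant. ∎

*Proof of Theorem 4.* Constants in this proof may depend on the instance. The distribution $d$ is bounded below, and $\hat G_t$ is bounded by Lemma 3(a). Put
$$S_t=\sum_sw\hat G_t^2=\sum_sw\hat G_tG_t.$$
For small $\eta$,
$$p_{t+1}-p_t=p_t(1-p_t)\big(\eta\hat G_t+O(\eta^2\hat G_t^2)\big),$$
so $\|p_{t+1}-p_t\|_\infty^2=O(\eta^2S_t)$. Since $d$ is Lipschitz in $p$, identity (1) gives
$$\rho\cdot(V_t-V_{t+1})=H\eta S_t+O(\eta^2S_t).$$
For small $\eta$, it follows that $S_t\to0$ and $p_{t+1}-p_t\to0$.

By Lemma 2(b), each context has a half-integer $x^\circ\in R_y$ with $G_t(x)(x^\circ-x)\ge|G_t(x)|/2$ for all $x$. The normal equations give
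$$\tfrac12\sum_xw|G_t|\le\sum_xw\,\hat G_t(x)(x^\circ-x)\le(L+1)\sqrt{S_t}\to0.$$
Every limit policy thus randomizes only where its gain is zero. Its value is therefore that of a deterministic policy. There are finitely many such values, and the set of limit policies is connected. Hence $V_t$ converges, and $G_t$ converges to some $\bar G$.

Call a state *decided* if $\bar G\ne0$ there. By Lemma 2(b), each context has at most one undecided state. At a decided state $|\ell_t|\to\infty$, and the sign of $\ell_t$ is eventually constant because the steps are bounded. We show that this sign is the sign of $\bar G$. Every limit policy is then greedy for its own value, and hence optimal.

*Case 1: Both signs occur among the decided states of the context.* Let $i<j$ be consecutive decided states with opposite signs. Two adjacent levels that enclose the zero of $\ell_t$ have $|\ell_t|\le|b_t|$. Levels outside $[i,j]$ have $|\ell_t|-|b_t|\to\infty$. Their weights are therefore negligible compared with each of those two levels.

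If $j=i+1$, Lemma 3(b) shows that the increments of $\ell_t$ tend to $\eta\bar G$ at $i$ and $j$. The signs are correct there, and by Lemma 2(b) they are correct throughout the context.

If $j=i+2$, then $\bar G(i)>\bar G(i+1)=0>\bar G(j)$. By Lemma 3(a), the fitted slope is eventually below a negative constant. Thus $b_t\to+\infty$, and the signs are again correct.

*Case 2: All decided states of the context have one sign.* Changing the action at an undecided state does not change the limiting value. Lemma 2(c) therefore applies to $\bar G$.

Suppose $\bar G$ is strictly decreasing. Then $b_t\to+\infty$, unless the context is a single state. If some logit wrongly tends to $-\infty$, so does the logit of the first level, where $\bar G>0$. The weight then concentrates on that level, so its logit eventually increases. This is a contradiction. A wrong limit $+\infty$ is excluded in the same way at the last level.

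Suppose instead that $\bar G<0$ throughout, while all logits tend to $+\infty$. Then $Z_t=\sum_xw_t(x)\to0$, and $d_{t+1}/d_t\to1$. By Jensen's inequality and Lemma 3(a),
$$\frac{Z_{t+1}}{Z_t}=(1+o(1))\sum_x\frac{w_t}{Z_t}e^{-\eta\hat G_t}\ge(1+o(1))\exp\Big(-\eta\sum_x\frac{w_t}{Z_t}G_t\Big).$$
This exceeds one for large $t$, a contradiction. ∎

The proof uses only the properties in Lemma 2(b,c). It therefore also covers the instance of Theorem 5, whose gains are always negative.

*Proof of Theorem 5.* Never serving costs nothing, so $V^*=0$. It suffices to show that $\ell_t(0)\ge0$ for $t\le(3/2)^L$, since then $V^{\pi_t}(0)\ge\lambda/2$.

Let $\rho$ spread mass $L^{-6}$ evenly over $\{0,\dots,L-2\}$, and split the rest evenly between $L-1$ and $L$. The buffer never falls, and $d\ge\rho/2$. Under every policy, therefore,
$$d\ge L^{-7}/2,\qquad d(L-1),\,d(L)\ge1/5,\qquad\sum_{x\le L-2}d(x)\le L^{-6}.$$

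Write $G=-\lambda g$. Since $Q(x,0)=V(x)/2$, we have $V=-2pG$. It follows that
$$g(L)=200,\qquad g(x)=\frac{1+p(x+1)g(x+1)}{1+p(x)}\quad(x<L).\tag{18}$$
Thus $g\ge\frac12$. If $b\ge0$, then also $g(x)\le\max\{1,g(x+1)\}\le200$.

The update is $\ell\leftarrow\ell-\delta_t\hat g$, where $\delta_t=\lambda\eta_t\le1/400$. By Lemma 3(a), $b$ grows by at most $\frac12$ per step while $b\ge0$. Below, *time* means the sum of the $\delta_t$, and a *rate* is a change divided by $\delta_t$. All terms $o(1)$ are uniform as $L\to\infty$.

**Initial phase.** Put $B=-\ell(L-1)$ and $z=-\ell(L)=b+B$. Both start at zero. Suppose that $b\ge0$ and $0\le B\le\ln L$. The levels $x\le L-2$ have total weight at most $L^{-6}e^{B-b}$. Each of the top two levels has weight at least $e^{-b-B}/20$. The ratio is at most $20L^{-4}$, so Lemma 3(b) gives $\hat g=g+o(1)$ at the top two levels.

Thus $z$ grows at rate $200+o(1)$, and $B$ grows at rate $g(L-1)+o(1)$. By (18),
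$$\tfrac12\le g(L-1)\le1+200\min\{\tfrac12,e^{-z}\}.$$
So $B$ grows at a positive rate of at most $102$, and $b$ grows at rate at least $98$. In particular, $\ell(0)=(L-1)b-B\ge0$.

Each increment of $B$ is at most $(1+o(1))(\frac1{200}+e^{-z})$ times the increment of $z$. The increments of $z$ are at most one, so summing gives $B\le(1+o(1))(z/200+e)$. When $B$ first exceeds $\ln L$, we therefore have $b\ge198\ln L$.

**Crossing one level.** Put $K=6\ln L$. For a level $0\le i\le L-2$, let $A=\ell(i)$ and $B=-\ell(i+1)$, so that $b=A+B$. Suppose that at some step
$$0\le B\le K,\qquad b=b_0\ge33K.\tag{19}$$
The initial phase ends in this condition with $i=L-2$. We show that when $A$ first becomes nonpositive, $b\ge\frac32b_0$.

While $b\ge4K$ and $A,B\ge0$, we have $p(L)\le e^{-b}$. By (18), $g\le1+o(1)$ below $L$. All difference quotients of $g$ are then at least $-1$, so $b$ falls at rate at most $1$.

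Let $I$ be $\{i+1\}$ if $B\le K$, let it be $\{i\}$ if $A\le K$, and let it be $\{i,i+1\}$ otherwise. In each case, the weight outside $I$ is at most $8L^7e^{-2K}=8L^{-5}$ times the smallest weight in $I$. Hence $\hat g=g+o(1)$ on $I$. The crossing therefore consists of three consecutive parts.

1. While $B\le K$, it grows at a rate in $[0.4,1.1]$. This takes time at most $3K$. Afterwards $b\ge b_0-3K$ and $A\ge b_0-5K$.
2. While $A,B>K$, (18) gives $g(i)=\frac12+o(1)$ and $g(i+1)=1+o(1)$. So $A$ falls at rate $\frac12+o(1)$, and $B$ grows at rate $1+o(1)$. By the time $A\le K$, the slope has gained at least $0.9(b_0-6K)$.
3. While $0<A\le K$, it falls at a rate in $[0.4,1.1]$. This takes time at most $3K$, and the slope loses at most $3K$.

The condition $b\ge4K$ holds throughout. At the end, $b\ge1.9b_0-11.4K\ge\frac32b_0$ and $-1<A\le0$. If $i\ge1$, then (19) now holds for $i-1$.

The logit $\ell(0)$ stays nonnegative until all $L-1$ crossings are complete. At that point $b\ge33K(3/2)^{L-1}>(3/2)^L$. Since $b\le t/2$ after $t$ steps, this cannot occur for $t\le(3/2)^L$. ∎
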